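# Extremum Seeking of Unstable Discrete-Time Plants under Unknown Large Time-Varying Measurement Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time extremum seeking (ES) for uncertain, possibly unstable plants. The only measurement is a scalar cost, received without a time stamp after a delay that varies arbitrarily below a known bound. For any known compact set of controllable linear plants with quadratic costs minimized at an equilibrium, we determine exactly when unbiased ES is possible. The answer is given by one number: the largest growth rate of a constant-input motion whose cost is minimal at least once in every delay window. ES is possible if and only if this number is less than one. Every decay rate between it and one is then achieved semi-globally, with robustness to disturbances of known size and to small nonlinearities. No controller achieves a rate below it, even one that is given the plant matrices and the time stamps. For plants that are observable together with a constant input and have no root-of-unity resonance, the number is zero for every delay bound. We also achieve any decay rate for compact analytic families of nonlinear plants with possibly nonconvex costs and a unique optimal equilibrium, under controllability, observability and aperiodicity assumptions. The overshoot and robustness constants come from compactness and are not explicit.

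## I. Introduction

Extremum seeking drives a plant to its best operating point using measurements of a cost. Its stability theory for dynamic plants began with [2] in continuous time and [3] in discrete time. Sampled-data schemes, which wait for the plant to settle before each measurement, were developed in [4], [5]. Exponentially decaying dithers that remove the steady-state bias were introduced in [6]. Unstable plants without delay were treated in [7].

Known delays can be compensated by predictors [8]. A known large delay with a small time-varying uncertainty is allowed in [9], [10], and [10] asks how much delay ES can withstand. Jbara, Fridman and Yang [1] showed that, for static quadratic maps, a sufficiently slow dither handles unknown time-varying delays with any known bound. They proposed unbiased ES of dynamic systems under time-varying delays as the next problem.

For a stable plant, one can still slow down or wait. An unstable plant escapes while the controller waits. Its cost keeps changing within each delay window, and the controller cannot tell which instant a measurement describes.

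Even for known plants, instability limits the tolerable delay. Linear time-invariant controllers have a finite delay margin for exponentially unstable continuous-time plants [11], and in discrete time their margin can be zero [12]. Periodic controllers tolerate any given bound on an uncertain constant delay [13]. Large unknown delays for systems with nilpotent matrices are studied in [14]. The work closest to our criterion is [15], which characterizes detectability of a known linear system under packet losses, when received outputs carry their correct times.

In this paper, we address the problem proposed in [1] without assuming that the plant is stable. The delay bound is known throughout.

- For compact sets of controllable linear plants with quadratic costs minimized at an equilibrium, Theorem 1 gives the exact delay margin and the infimum of the achievable decay rates over all causal controllers. Both are the same as with known matrices, time stamps and a vector output.
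- Corollary 1 characterizes those sets whose delay margin is infinite.
- Theorem 2 treats analytic families of nonlinear plants, with the cost minimized over the equilibria, under Assumption 3 below.

To our knowledge, these are the first ES results for unstable plants under unknown large time-varying delays.

Our controller does not estimate the delay. Two models can explain the same delayed measurement exactly when a product of differences of their costs vanishes. We apply the universal-input argument of Sontag [16] and Sussmann [17] to this product. It yields a finite dither such that two models that explain the same data remain compatible under every future input. We then show that steering one of them to its optimum does the same for the other. The alternation of probing and control has precedents in [13], and the shrinking scale in [6], [18].

**Notation:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm. All times are nonnegative integers. A signal has decay rate $\lambda$ if it is $O(\lambda^j)$, so smaller rates are faster.

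## II. Unbiased ES of linear plants with unknown delay

Consider the plant

$$
\begin{aligned}
\tilde x(j+1)&=A\tilde x(j)+B(\theta(j)-\theta^*)+w(j),\\
z(j)&=C\tilde x(j)+E(\theta(j)-\theta^*).
\end{aligned}\tag{1}
$$

Here $\theta\in\mathbb R^n$ is the input, $z\in\mathbb R^{n_z}$, and $\tilde x=x-x^*\in\mathbb R^m$ is the state error relative to the unknown optimal equilibrium $(x^*,\theta^*)$. Neither $x$ nor $z$ is measured. The measurements are

$$
y(j)=Q^*+|z(j-D(j))|^2+v(j),\qquad j\ge D_M,\tag{2}
$$

where $Q^*$ is unknown and $D(j)\in\{0,\dots,D_M\}$ is an arbitrary unknown sequence. The delay may depend on the signals in the loop. A controller is any rule that determines $\theta(j)$ from the measurements before time $j$. The static map of [1] with Hessian $H$ is the case $m=0$, $E=(H/2)^{1/2}$.

Define the error

$$
e(j)=|x(j)-x^*|+|\theta(j)-\theta^*|.
$$

**Assumption 1.** The unknown tuple $\Pi=(A,B,C,E)$ belongs to a known compact set $\mathcal P$. For every $\Pi\in\mathcal P$, the matrix $R=[A^{m-1}B,\dots,AB,B]$ has rank $m$.

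**Assumption 2.** There are known $\hat\theta_0$, $\eta_0$ and $\sigma_0>0$ such that

$$
|\tilde x(0)|\le\sigma_0,\qquad|\hat\theta_0-\theta^*|\le\sigma_0,\qquad|\eta_0-Q^*|\le\sigma_0^2.
$$

The signals $w$ and $v$ represent disturbances and model errors. We allow

$$
|w(j)|\le\delta+\kappa e(j),\qquad |v(j)|\le\delta^2+\kappa\, e(j-D(j))^2,\tag{3}
$$

where $\delta\ge0$ is known and arbitrary, and $\kappa>0$ is provided by Theorem 1.

### A. Unbiased ES algorithm

A *model* is a point $\mu=(\Pi,\xi,d,c)$ of the compact set

$$
\mathcal M=\{\mu:\ \Pi\in\mathcal P,\ |\xi|\le1,\ |d|\le1,\ |c|\le1\}.
$$

The entries $\xi\in\mathbb R^m$, $d\in\mathbb R^n$ and $c\in\mathbb R$ are a normalized initial state, optimal input and optimal cost. Under an input sequence $u$, the model has the state and cost

$$
\begin{aligned}
\xi_\mu(s+1;u)&=A\xi_\mu(s;u)+B(u(s)-d),\qquad \xi_\mu(0;u)=\xi,\\
q_\mu(s;u)&=c+|C\xi_\mu(s;u)+E(u(s)-d)|^2.
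\end{aligned}\tag{4}
$$

Fix a dither $S=(S(0),\dots,S(L-1))$ with $L>D_M$. Let $u^\mu$ be the input that equals $S$ for $s<L$, equals $d$ for $s\ge L+m$, and satisfies

$$
\operatorname{col}\{u^\mu(L+i)-d\}_{i=0}^{m-1}=-R^T(RR^T)^{-1}A^m\xi_\mu(L;S).
$$

This input depends continuously on $\mu$, and it brings the model to its optimum:

$$
\xi_\mu(s;u^\mu)=0,\qquad q_\mu(s;u^\mu)=c,\qquad s\ge L+m.\tag{5}
$$

Given a desired rate $\lambda\in(0,1)$, choose a period $T>L+m$ and a tolerance $\varepsilon\in(0,1]$. Set

$$
\alpha_k=\sigma_0\lambda^{kT}+2\delta/\varepsilon.\tag{6}
$$

Cycle $k=0,1,\dots$ has three steps.

1. *Dither.* Apply $\theta(kT+s)=\hat\theta_k+\alpha_kS(s)$ for $0\le s<L$. Record $Y(s)=(y(kT+s)-\eta_k)/\alpha_k^2$ for $D_M\le s<L$.

2. *Fit.* Choose $\hat\mu=(\hat\Pi,\hat\xi,\hat d,\hat c)\in\mathcal M$ that minimizes, to within $\varepsilon$, the misfit
$$
J(\mu,Y)=\max_{D_M\le s<L}\ \min_{0\le i\le D_M}|Y(s)-q_\mu(s-i;S)|.\tag{7}
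$$

3. *Steer.* Apply $\theta(kT+s)=\hat\theta_k+\alpha_ku^{\hat\mu}(s)$ for $L\le s<T$. Set $\hat\theta_{k+1}=\hat\theta_k+\alpha_k\hat d$ and $\eta_{k+1}=\eta_k+\alpha_k^2\hat c$.

### B. Decisive dithers, hidden motions and main results

We describe the dither for a general system

$$
\zeta(s+1)=F(\zeta(s),u(s)),\qquad q(s)=G(\zeta(s),u(s))\in\mathbb R,\tag{8}
$$

where $F$ and $G$ are real analytic on a whole Euclidean space. Parameters are included in $\zeta$ as constant states. Write $q_\zeta(s;u)$ for the cost generated by the initial state $\zeta$.

Two initial states $\zeta,\zeta'$ *match at time* $s\ge D_M$ under $u$ if

$$
\Phi_s(\zeta,\zeta';u):=\prod_{i=0}^{D_M}\prod_{i'=0}^{D_M}\big[q_\zeta(s-i;u)-q_{\zeta'}(s-i';u)\big]=0.\tag{9}
$$

This means that some admissible delays make their measurements at time $s$ equal. A dither $S$ of length $L>D_M$ is *decisive* on a set $\mathcal K$ if the following holds. Any two points of $\mathcal K$ that match under $S$ at all times $D_M\le s<L$ also match at all times $s\ge D_M$ under every input that begins with $S$.

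**Lemma 1.** *(i) Every compact set has a decisive dither.*

*(ii) If $F$ and $G$ are polynomials, there are $L$ and a nonzero polynomial $g$ such that every $S\in\mathbb R^{nL}$ with $g(S)\ne0$ is decisive on the whole state space.*

System (4) is polynomial. Hence almost every dither of a suitable length is decisive for it, and this length depends only on $m$, $n$, $n_z$ and $D_M$.

We next describe the obstruction to ES. Under a constant input and without disturbances, the vector $\chi=\operatorname{col}\{\tilde x,\theta-\theta^*\}$ satisfies $\chi(s+1)=\mathbf A\chi(s)$ and $z=\mathbf C\chi$, where

$$
\mathbf A=\begin{bmatrix}A&B\\0&I\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}C&E\end{bmatrix}.
$$

Call $\chi\in\mathbb R^{m+n}$ *hidden* if every set of $D_M+1$ consecutive times contains an $s$ with $\mathbf C\mathbf A^s\chi=0$. Define

$$
\rho(\Pi,D_M)=\max_{\chi\ \text{hidden}}\ \limsup_{s\to\infty}|\mathbf A^s\chi|^{1/s},\qquad
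\rho=\sup_{\Pi\in\mathcal P}\rho(\Pi,D_M).\tag{10}
$$

The maximum exists because each growth rate is zero or the modulus of an eigenvalue of $\mathbf A$.

**Lemma 2.** *The supremum in (10) is attained. For every $\gamma>\rho$, there is $K_0$ such that $|\mathbf A^s\chi|\le K_0\gamma^s|\chi|$ for all $s$, all $\Pi\in\mathcal P$ and all $\chi$ hidden for $\Pi$.*

Both lemmas are proved in the Appendix. Our main result shows that hidden motions are the only obstruction.

**Theorem 1.** *Let Assumption 1 hold and let $D_M\ge0$.*

*(i) Let $\rho<\lambda<1$ and let $S$ be decisive on $\mathcal M$. There exist $T$, $\varepsilon$, $\kappa>0$ and $K$, depending only on $\mathcal P$, $D_M$, $\lambda$ and $S$, with the following property. For all $\sigma_0>0$ and $\delta\ge0$, under Assumption 2 and (3), the algorithm gives*

$$
e(j)\le K(\sigma_0\lambda^j+\delta),\qquad j\ge0,\tag{11}
$$

*for every $\Pi\in\mathcal P$ and every delay sequence bounded by $D_M$.*

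*(ii) Let $w=0$ and $v=0$. For every controller and every $\sigma_0>0$, there are a plant in $\mathcal P$, data satisfying Assumption 2 and a delay sequence bounded by $D_M$ such that $\limsup_j e(j)^{1/j}\ge\rho$. If $\rho\ge1$, they can be chosen so that $e(j)\not\to0$. This remains true if the controller is also given $\Pi$, $Q^*$, $D(j)$ and $z(j-D(j))$.*

*Thus unbiased ES is possible if and only if $\rho<1$. In that case, $\rho$ is the infimum of the achievable decay rates.*

**Proof:** See Appendix. □

Since $\rho$ is nondecreasing in $D_M$, the exact delay margin of $\mathcal P$ is the supremum of the bounds $D_M$ for which $\rho<1$. The next result determines when it is infinite.

**Corollary 1.** *(i) Under Assumption 1, unbiased ES is possible for every $D_M$ if and only if $(\mathbf A^\ell,\mathbf C)$ is detectable for all $\ell\ge1$ and all $\Pi\in\mathcal P$.*

*(ii) Suppose that $(\mathbf A,\mathbf C)$ is observable and that no ratio of two distinct nonzero eigenvalues of $\mathbf A$ is a root of unity. Then $\rho(\Pi,D_M)=0$ for every $D_M$. If $n_z\ge n$, almost every $\Pi$ has these properties.*

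**Proof:** See Appendix. □

For example, suppose that every member of $\mathcal P$ has $(\mathbf A,\mathbf C)$ observable and has only real nonnegative poles. Then every decay rate is achievable for every delay bound, however unstable the plants are.

**Remark 1.** The condition $\rho(\Pi,D_M)<1$ is detectability of $(\mathbf A,\mathbf C)$, in the sense of [15], under at most $D_M$ consecutive packet losses. The root-of-unity condition is the discrete form of nonpathological sampling [19]. The new assertion is that this necessary condition remains sufficient when the time stamps are removed, the matrices are uncertain, and $z$ is replaced by a scalar cost with an unknown minimum.

**Remark 2.** Theorem 1(i) applies locally to a nonlinear plant $x(j+1)=f(x(j),\theta(j))$ with cost $h(x,\theta)$, where $f\in C^1$ and $h\in C^2$ are unknown. Suppose that an equilibrium $(x^*,\theta^*)$ is a local minimizer of $h$. Suppose also that, for some $\Pi\in\mathcal P$, the Jacobian of $f$ there is $[A\ B]$ and the Hessian of $h$ is $2\mathbf C^T\mathbf C$. The Taylor remainders satisfy (3) near this point. The proof uses (3) only where $e\le K(\sigma_0+\delta)$, so (11) holds for small enough $\sigma_0$ and $\delta$.

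**Remark 3.** When $\rho=0$, a large delay costs overshoot rather than rate. This cost is unavoidable. The first $D_M$ inputs cannot depend on $\tilde x(0)$, so comparing opposite initial states gives $K\lambda^{D_M}\ge\|A^{D_M}\|$.

The fit can be made over a fixed finite grid in $\mathcal M$, since $J$ is Lipschitz in $\mu$ uniformly in $Y$. The grid may be very large, and we make no claim of computational efficiency. For static maps, the algorithm of [1] is much simpler and has explicit constants.

## III. ES of nonlinear plants with unknown delay

We now minimize the cost over the equilibria only, as in [2], but without assuming stability. Let $D_M\ge1$ and

$$
\begin{aligned}
x(j+1)&=f(x(j),\theta(j),p)+w(j),\\
y(j)&=h\big(x(j-D(j)),\theta(j-D(j)),p\big)+v(j),\qquad j\ge D_M.
\end{aligned}\tag{12}
$$

The functions $f$ and $h$ are known and real analytic on a whole Euclidean space. The unknown parameter $p$ lies in a known compact set $P$. For instance, $p$ may list all the coefficients of a polynomial plant and cost.

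**Assumption 3.** There are an integer $N\ge D_M$ and an input value $\theta^\circ$ such that each undisturbed plant $p\in P$ has the following properties.

(a) The cost has a unique minimizer $(x^*(p),\theta^*(p))$ on the set of equilibria $\{(x,\theta):x=f(x,\theta,p)\}$. This minimizer is continuous in $p$.

(b) Any state can be steered to any state in $N$ steps. Moreover, for each $r>0$ there is $K_r$, independent of $p$, such that every $x$ with $|x-x^*(p)|\le r$ can be steered to $x^*(p)$ in $N$ steps by inputs within $K_r|x-x^*(p)|$ of $\theta^*(p)$.

(c) For any two distinct initial states, some common input makes their costs differ at $D_M+1$ consecutive times in $[0,N]$.

(d) Under the constant input $\theta^\circ$, the plant has an equilibrium, and every periodic motion is constant.

We use the three steps of Section II-A without normalization. Take $T=L+N$ and

$$
\alpha_k=\max\{\sigma_0\lambda^{kT},\bar\alpha\},\qquad 0\le\bar\alpha\le\sigma_0.
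$$

In cycle $k$, apply $\hat\theta_k+\alpha_kS$. Then minimize the misfit (7) between the measurements and the predicted costs over all parameters $\hat p\in P$ and all states $\hat x$ at time $kT$ that satisfy

$$
|\hat x-x^*(\hat p)|\le\alpha_k,\qquad|\hat\theta_k-\theta^*(\hat p)|\le\alpha_k.\tag{13}
$$

Finally, apply $N$ inputs from (b) that steer the fitted model from its predicted state at time $kT+L$ to $x^*(\hat p)$. Set $\hat\theta_{k+1}=\theta^*(\hat p)$.

**Theorem 2.** *Let Assumption 3 hold, and let $\sigma_0>0$ and $\lambda\in(0,1)$. There exist a dither $S$, a constant $K$ and tolerances $\delta(\bar\alpha)$, with $\delta(0)=0$ and $\delta(\bar\alpha)>0$ for $0<\bar\alpha\le\sigma_0$, such that the following holds. If*

$$
|x(0)-x^*(p)|\le\sigma_0,\qquad|\hat\theta_0-\theta^*(p)|\le\sigma_0,\qquad |w(j)|,|v(j)|\le\delta(\bar\alpha),
$$

*then, for every $p\in P$ and every delay sequence bounded by $D_M$,*

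$$
e(j)\le K(\sigma_0\lambda^j+\bar\alpha),\qquad j\ge0.
$$

**Proof:** See Appendix. □

Thus convergence is unbiased, at any prescribed rate, in the absence of disturbances. Any prescribed accuracy is attainable under sufficiently small persistent disturbances.

**Remark 4.** Neither (c) nor (d) can be omitted. The plant $x(j+1)=-x(j)+\theta(j)$ with cost $(x-p)^2$, $|p|\le1$, satisfies (a)–(c). Its vectors $\operatorname{col}\{0,d\}$ are hidden, so ES is impossible by Theorem 1(ii). The resonant plants in the first example below satisfy (a), (b) and (d), and ES is impossible for them too.

## IV. Examples

*An exact delay margin.* Consider the unstable oscillator

$$
z(j+2)-2r\cos\varphi\; z(j+1)+r^2z(j)=b(\theta(j)-\theta^*),
$$

with state $\operatorname{col}\{z(j),z(j+1)\}$ and cost $Q^*+z^2$. Let $r\in[1.1,2]$, $b\in[1,2]$ and $\varphi/\pi\in I$, where $I\subset(0,1)$ is a closed interval. Assumption 1 holds. Under a constant input error $d$,

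$$
z(s)=\frac{bd}{1-2r\cos\varphi+r^2}+\beta r^s\cos(\varphi s+\psi).
$$

A hidden motion vanishes on an infinite arithmetic progression, as shown in the proof of Corollary 1. Along this progression, the constant term is linearly independent of the two geometric modes, because $r>1$. Hence $d=0$.

If $\beta\ne0$, any two zeros $s,s'$ satisfy $\varphi(s-s')\in\pi\mathbb Z$. Therefore $\varphi/\pi$ is rational, and the zeros form one residue class modulo its reduced denominator. Conversely, for rational $\varphi/\pi$, the motion $r^s\sin(\varphi s)$ vanishes on such a class.

It follows that $\rho(\Pi,D_M)=r$ if $\varphi/\pi$ is a fraction with denominator at most $D_M+1$, and $\rho(\Pi,D_M)=0$ otherwise. Let $\ell_I$ be the least denominator of a fraction in $I$. By Theorem 1, every decay rate is achievable when

$$
D_M\le\ell_I-2,
$$

and no controller converges for the whole family when $D_M$ is larger. Table I shows how sharply the margin depends on the interval.

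**Table I.** Exact delay margins of the uncertain oscillator.

| $I$ | Fraction with least denominator | Largest admissible $D_M$ |
|---|---|---|
| $[0.30,0.31]$ | $3/10$ | 8 |
| $[0.31,0.32]$ | $5/16$ | 14 |
| $[0.32,0.33]$ | $8/25$ | 23 |
| $[0.33,0.34]$ | $1/3$ | 1 |
| $[0.34,0.35]$ | $7/20$ | 18 |

*Expanding plants with nonconvex costs.* Let $x(j+1)=f_0(x(j),p)+\theta(j)$ in $\mathbb R^n$. Assume that $f_0$ is analytic, $f_0(0,p)=0$, and

$$
|f_0(x,p)-f_0(\bar x,p)|>|x-\bar x|\quad\text{for }x\ne\bar x.
$$

Let $h(x,p)$ be any analytic cost with a unique global minimizer $x^*(p)$ that is continuous in $p$.

Every state can be reached in one step and is an equilibrium for exactly one input. Since $f_0$ is locally Lipschitz, this gives (a) and (b). For (c), take $N=D_M+1$ and keep one trajectory at $x^*(p)$ from time $1$ onward. The other trajectory never meets it, so its cost is larger. Condition (d) holds with $\theta^\circ=0$, because every nonzero motion has strictly increasing norm.

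Theorem 2 therefore applies for every $D_M\ge1$. A scalar instance is

$$
f_0=p_1x+p_2x^3,\qquad h=p_3+(x-p_4)^2(2+\sin p_5x),
$$

with $p$ in any compact set on which $p_1>1$ and $p_2\ge0$.

## V. Conclusion

For compact sets of controllable discrete-time linear plants with quadratic costs minimized at an equilibrium, we found the exact delay margin and the limiting decay rate of unbiased ES. Both are determined by the motions that the delay can hide. Model uncertainty and missing time stamps add no further restriction. The same construction works for analytic nonlinear families under Assumption 3. Efficient implementations and the optimal dependence of the overshoot on $D_M$ remain open.

## VI. Appendix

We use Hilbert's basis theorem and two other classical results.

- *Frisch's theorem* [20]: the ring of germs of real analytic functions along a closed bounded cube is Noetherian.
- *Van der Waerden's theorem* [21]: every finite coloring of the nonnegative integers has monochromatic arithmetic progressions of every finite length.

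**Proof of Lemma 1:** (i) Write $Z=(\zeta,\zeta')$ and take a closed cube containing $\mathcal K\times\mathcal K$. For a dither $S$ of length $L>D_M$, let $\mathcal I(S)$ be the ideal generated by $\Phi_s(\,\cdot\,;S)$, $D_M\le s<L$, in the ring of analytic germs along the cube.

By Frisch's theorem, the family of these ideals, over all finite dithers, has a maximal member $\mathcal I(S)$. Every finite extension $S'$ of $S$ satisfies $\mathcal I(S')\supseteq\mathcal I(S)$, so the two ideals are equal. A common zero of the generators of $\mathcal I(S)$ is therefore a zero of every $\Phi_s$ under every continuation of $S$. Thus $S$ is decisive.

(ii) Now $\Phi_s$ is a polynomial in $Z,u(0),\dots,u(s)$. Let $\mathbb F$ be the field of real rational functions in the entries of $u(0),u(1),\dots$. The ring $\mathbb F[Z]$ is Noetherian. Hence there is $L>D_M$ such that every $\Phi_s$ has a representation

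$$
\Phi_s=\sum_{i=D_M}^{L-1}a_{s,i}\Phi_i,\qquad a_{s,i}\in\mathbb F[Z].\tag{14}
$$

Let $\mathbb F_L$ be the subfield of rational functions of $u(0),\dots,u(L-1)$. Expand $\Phi_s=\sum_\beta\Phi_{s,\beta}U_\beta$, where the $U_\beta$ are the monomials in the later inputs and

$$
\Phi_{s,\beta}\in\mathcal R:=\mathbb R[Z,u(0),\dots,u(L-1)].
$$

The monomials $U_\beta$ are linearly independent over $\mathbb F_L$. For each $\beta$, choose an $\mathbb F_L$-linear map $\pi_\beta:\mathbb F\to\mathbb F_L$ that sends $U_\beta$ to $1$ and the other monomials to $0$. The generators in (14) belong to $\mathbb F_L[Z]$. Applying $\pi_\beta$ to the coefficients in (14) therefore gives

$$
\Phi_{s,\beta}=\sum_{i=D_M}^{L-1}\pi_\beta(a_{s,i})\Phi_i.\tag{15}
$$

Finitely many of the $\Phi_{s,\beta}$ generate the same ideal of $\mathcal R$ as all of them. Let $g$ be a common denominator in the identities (15) for these finitely many polynomials. It is a nonzero polynomial in $u(0),\dots,u(L-1)$.

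Suppose that $g(S)\ne0$ and $\Phi_i(Z;S)=0$ for $D_M\le i<L$. By (15), the chosen polynomials vanish at $(Z,S)$. Hence all $\Phi_{s,\beta}$ vanish there, and every $\Phi_s$ vanishes under every continuation of $S$. □

**Proof of Lemma 2:** Suppose only that $\gamma>\rho(\Pi,D_M)$ for each $\Pi\in\mathcal P$. A vector $\chi$ is hidden exactly when

$$
\prod_{i=0}^{D_M}|\mathbf C\mathbf A^{s+i}\chi|=0\quad\text{for all }s.
$$

Thus the set $\mathcal Z$ of pairs $(\Pi,\chi)$ with $\chi$ hidden and $|\chi|=1$ is compact. If it is empty, the lemma is immediate.

Otherwise, the open sets $\{|\mathbf A^s\chi|<\gamma^s\}$, $s\ge1$, cover $\mathcal Z$. By compactness, there are $s_0$ and $\gamma'\in(0,\gamma)$ such that

$$
\min_{1\le s\le s_0}|\mathbf A^s\chi|^{1/s}\le\gamma'\quad\text{on }\mathcal Z.
$$

Hidden vectors remain hidden under scaling and under $\mathbf A$. We can therefore apply this inequality repeatedly along a hidden motion, until fewer than $s_0$ steps remain. This yields

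$$
|\mathbf A^s\chi|\le K_0(\gamma')^s|\chi|,\qquad K_0=\max_{\Pi\in\mathcal P,\ 0\le i<s_0}\|\mathbf A^i\|(\gamma')^{-i}.
$$

The required bound follows, and so does $\rho\le\gamma'<\gamma$. If the supremum in (10) were not attained, we could take $\gamma=\rho$, which would be a contradiction. □

**Proof of Theorem 1:** We prove (i) in three steps.

*Step 1: exact fits.* Let $\mu=(\Pi,\xi,d,c)$ and $\mu'=(\Pi',\xi',d',c')$ in $\mathcal M$ match under $S$ at all times $D_M\le s<L$. Since $S$ is decisive, they match at all times $s\ge D_M$ under both $u^\mu$ and $u^{\mu'}$.

By (5), the cost of $\mu'$ under $u^{\mu'}$ equals $c'$ from time $L+m$ onward. Therefore $q_\mu(\,\cdot\,;u^{\mu'})$ takes the value $c'$ in every window of $D_M+1$ consecutive times starting at or after $L+m$. Since $q_\mu\ge c$, we get $c'\ge c$. Exchanging the models gives $c=c'$.

Put

$$
\chi=\operatorname{col}\{\xi_\mu(L+m;u^{\mu'}),\ d'-d\}.
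$$

The input $u^{\mu'}$ equals $d'$ from time $L+m$ onward, so

$$
q_\mu(L+m+s;u^{\mu'})=c+|\mathbf C\mathbf A^s\chi|^2.
$$

Hence $\chi$ is hidden for $\Pi$. The lower block of $\mathbf A^s\chi$ is the constant $d'-d$, so $\rho<1$ forces $d'=d$.

The vectors $\chi$ are bounded uniformly over $\mathcal M\times\mathcal M$ and do not depend on $T$. Apply Lemma 2 with $\gamma\in(\rho,\lambda)$. For one sufficiently large $T$, all such pairs $\mu,\mu'$ satisfy

$$
|\xi_\mu(T;u^{\mu'})|\le K_0\gamma^{T-L-m}|\chi|\le\tfrac12\lambda^T,\qquad d=d',\qquad c=c'.\tag{16}
$$

Fix this $T$.

*Step 2: perturbed fits.* Consider one normalized cycle with true model $\mu\in\mathcal M$:

$$
\begin{aligned}
\bar\xi(s+1)&=A\bar\xi(s)+B(u^{\hat\mu}(s)-d)+\bar w(s),\qquad\bar\xi(0)=\xi,\\
Y(s)&=c+|C\bar\xi(s-D_s)+E(S(s-D_s)-d)|^2+\bar v(s).
\end{aligned}\tag{17}
$$

The second equation holds for $D_M\le s<L$, with $0\le D_s\le D_M$. The fitted model $\hat\mu$ minimizes $J(\,\cdot\,,Y)$ to within $\varepsilon$. We claim that there is $\varepsilon\in(0,1]$ such that $|\bar w|,|\bar v|\le\varepsilon$ always implies

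$$
|\bar\xi(T)|\le\lambda^T,\qquad|d-\hat d|\le\lambda^T,\qquad|c-\hat c|\le\lambda^{2T}.\tag{18}
$$

Otherwise, there is a sequence of cycles violating (18) with $\varepsilon\to0$. Pass to a subsequence on which the finite delay pattern is fixed and the true and fitted models converge to some $\mu$ and $\mu'$. The data then converge to $Y(s)=q_\mu(s-D_s;S)$. Since $J$ is jointly continuous,

$$
J(\mu',Y)\le J(\mu,Y)=0.
$$

Thus $\mu$ and $\mu'$ match under $S$ at all times $D_M\le s<L$. The steering input is continuous in the fitted model, so the terminal states converge to $\xi_\mu(T;u^{\mu'})$. By (16), all three inequalities in (18) eventually hold along the subsequence. This contradiction proves the claim.

*Step 3: iteration.* Choose $K_1\ge1$ such that

$$
|\bar\xi(s)|+|u^{\hat\mu}(s)-d|\le K_1,\qquad 0\le s\le T,
$$

in the first equation of (17), for all $\mu,\hat\mu\in\mathcal M$ and all $|\bar w|\le1$. Set $\kappa=\varepsilon/(2K_1^2)$. We show by induction that

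$$
\mu_k=\Big(\Pi,\ \frac{\tilde x(kT)}{\alpha_k},\ \frac{\theta^*-\hat\theta_k}{\alpha_k},\ \frac{Q^*-\eta_k}{\alpha_k^2}\Big)\in\mathcal M.\tag{19}
$$

For $k=0$, this follows from Assumption 2. If it holds for $k$, then cycle $k$ has the form (17) with $\mu=\mu_k$ and

$$
\bar w(s)=w(kT+s)/\alpha_k,\qquad\bar v(s)=v(kT+s)/\alpha_k^2.
$$

By (6), $\delta/\alpha_k\le\varepsilon/2$. If $|\bar w|\le\varepsilon$ before time $s<T$, then $e(kT+s)\le K_1\alpha_k$, and (3) gives

$$
|\bar w(s)|\le\varepsilon/2+\kappa K_1\le\varepsilon.
$$

By induction on $s$, both bounds hold throughout the cycle. Every measurement used in the fit originates within the cycle, so also $|\bar v(s)|\le\varepsilon^2/4+\kappa K_1^2\le\varepsilon$ for $D_M\le s<L$.

Thus (18) holds. We have $\tilde x((k+1)T)=\alpha_k\bar\xi(T)$ and

$$
\theta^*-\hat\theta_{k+1}=\alpha_k(d-\hat d),\qquad Q^*-\eta_{k+1}=\alpha_k^2(c-\hat c).
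$$

Since $\alpha_{k+1}\ge\lambda^T\alpha_k$, we obtain (19) for $k+1$. Finally, $e(j)\le K_1\alpha_k$ in cycle $k$ gives (11) with $K=K_1\max\{\lambda^{-T},2/\varepsilon\}$.

*Proof of (ii).* The case $\rho=0$ is trivial. Otherwise, by Lemma 2, choose $\Pi\in\mathcal P$ and a hidden vector $\chi=\operatorname{col}\{\xi,d\}$ with growth rate $\rho$. Scale it so that $|\chi|\le\sigma_0$. Consider two instances with $Q^*=\eta_0$:

$$
\tilde x(0)=0,\ \ \theta^*=\hat\theta_0,\qquad\text{and}\qquad\tilde x(0)=\xi,\ \ \theta^*=\hat\theta_0-d.
$$

Both satisfy Assumption 2. Under any common input, their vectors $\operatorname{col}\{\tilde x(j),\theta(j)-\theta^*\}$ differ by $\mathbf A^j\chi$.

For each $j\ge D_M$, choose $D(j)\le D_M$ with $\mathbf C\mathbf A^{j-D(j)}\chi=0$, and use this delay in both instances. By induction on $j$, the controller receives the same values of $z(j-D(j))$ and $y(j)$ and applies the same inputs. The two errors therefore satisfy

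$$
e_1(j)+e_2(j)\ge|\mathbf A^j\chi|.
$$

At least one has growth rate at least $\rho$. A motion of a linear system that tends to zero does so exponentially. Hence, if $\rho\ge1$, at least one error does not tend to zero. □

**Proof of Corollary 1:** We first show that

$$
\sup_{D_M}\rho(\Pi,D_M)=\max\{|\nu|^{1/\ell}:\ \ell\ge1,\ \nu\text{ is an unobservable eigenvalue of }(\mathbf A^\ell,\mathbf C)\},\tag{20}
$$

where the maximum of the empty set is zero. On each side only finitely many values occur, so the supremum is attained.

Suppose that $\mathbf A^\ell\chi=\nu\chi$ and $\mathbf C\chi=0$ for a nonzero complex vector $\chi$. Its real and imaginary parts are hidden whenever $D_M\ge\ell-1$, and one of them has growth rate at least $|\nu|^{1/\ell}$. This proves "$\ge$" in (20).

Conversely, let $\chi$ be hidden. Color each time $s$ by the least $i\le D_M$ for which $\mathbf C\mathbf A^{s+i}\chi=0$. By van der Waerden's theorem, there are $s_0$ and $\ell\ge1$ such that

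$$
\mathbf C\mathbf A^{s_0+k\ell}\chi=0,\qquad 0\le k<m+n.
$$

By the Cayley–Hamilton theorem, this holds for all $k\ge0$. Thus $\mathbf A^{s_0}\chi$ belongs to the unobservable subspace of $(\mathbf A^\ell,\mathbf C)$. The growth rate of $\chi$ is at most the $\ell$th root of the spectral radius of $\mathbf A^\ell$ on that subspace. This proves (20), and (i) follows from Theorem 1.

For (ii), let $\nu\ne0$. The polynomial $\omega^\ell-\nu$ has simple roots, so

$$
\ker(\mathbf A^\ell-\nu I)=\bigoplus_{\omega^\ell=\nu}\ker(\mathbf A-\omega I).
$$

By hypothesis, at most one summand is nonzero, and observability makes $\mathbf C$ injective on it. The right side of (20) is therefore zero.

The hypotheses of (ii) hold if $(\mathbf A,\mathbf C)$ is observable and $\operatorname{diag}(A,1)^\ell$ has distinct eigenvalues for every $\ell$. Each of these countably many conditions fails on an algebraic set. When $n_z\ge n$, all of them hold for $A=\operatorname{diag}(2,\dots,m+1)$, $B=0$, a matrix $C$ with no zero column and an injective $E$. The algebraic sets are thus proper, and their union has measure zero. □

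For Theorem 2 we need a replacement for Step 1 above. Its proof adapts the classical uniqueness argument for minimal realizations.

**Lemma 3.** *Let Assumption 3 hold. Suppose that the undisturbed plants $p,p'\in P$, started at $x_0,x_0'$, match at all times $s\ge D_M$ under every input. Then $\theta^*(p)=\theta^*(p')$. Moreover, every $N$-step input that steers $x_0'$ to $x^*(p')$ also steers $x_0$ to $x^*(p)$.*

**Proof:** Write $f_\theta,f'_\theta$ for the two transition maps and $q,q'$ for the two costs. For each $s\ge D_M$, the product (9) vanishes identically in the inputs. Its factors are analytic on a connected domain, so one factor vanishes identically. Hence there are $i_s,i_s'\in\{0,\dots,D_M\}$, independent of the input, such that

$$
q_{x_0}(s-i_s)=q'_{x_0'}(s-i_s')\quad\text{under every input}.
$$

For $t\ge N$, let $\mathcal G_t$ be the set of pairs of states reached at time $t$ under a common input. By (b), both projections of $\mathcal G_t$ are the whole state space. If we restart the plants from $(x,x')\in\mathcal G_t$, then every common input gives

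$$
q_x(s-i_{t+s})=q'_{x'}(s-i'_{t+s}),\qquad s\ge D_M.\tag{21}
$$

Call $(i_{t+s},i'_{t+s})_{s=D_M}^{N}$ the *pattern* of $t$. Let $t$ and $\bar t$ have the same pattern, and take $(x,x')\in\mathcal G_t$ and $(\bar x,\bar x')\in\mathcal G_{\bar t}$. If $x=\bar x$, then (21) shows that, under every input, the costs from $x'$ and $\bar x'$ agree at least once in every window of $D_M+1$ consecutive times in $[0,N]$. By (c), $x'=\bar x'$. The converse holds by symmetry.

Consequently, $\mathcal G_t$ is the graph of a bijection $\phi_t$ that depends only on the pattern of $t$. By construction,

$$
\phi_{t+1}\circ f_\theta=f'_\theta\circ\phi_t,\qquad t\ge N.\tag{22}
$$

There are finitely many patterns, so $\phi_t=\phi_{t+\ell}$ for some $t\ge N$ and $\ell\ge1$. Let $x^\circ$ be an equilibrium of plant $p$ under $\theta^\circ$. By (22), the sequence $\phi_s(x^\circ)$, $s\ge t$, is a motion of plant $p'$ under $\theta^\circ$. It returns to its starting point, so it is constant by (d).

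Every state $x$ can be reached from $x^\circ$ in $N$ steps. Applying (22) along these steps shows that $\phi_{s+N}(x)$ does not depend on $s\ge t$. Thus $\phi_s$ equals a fixed bijection $\phi$ for all large $s$, and $\phi\circ f_\theta=f'_\theta\circ\phi$.

Suppose that $s\ge N$ and $\phi_{s+1}=\phi$. Then $f'_\theta(\phi_s(x))=f'_\theta(\phi(x))$ for all $x$ and $\theta$. The costs from $\phi_s(x)$ and $\phi(x)$ can therefore differ only at time zero. Since $D_M\ge1$, (c) gives $\phi_s=\phi$. Backward induction yields $\phi_N=\phi$.

The map $(x,\theta)\mapsto(\phi(x),\theta)$ is a bijection between the equilibria of the two plants. It preserves their costs, by (21) under a constant input. By (a), $\theta^*(p)=\theta^*(p')$ and $\phi(x^*(p))=x^*(p')$. The last assertion follows because $\mathcal G_N$ is the graph of $\phi$. □

**Proof of Theorem 2:** Apply Lemma 1(i) to the system with state $\zeta=(x,p,\hat\theta,\alpha)$, whose last three entries are constant and whose plant input is $\hat\theta+\alpha u$. Use the compact set

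$$
\mathcal K=\{\zeta:\ p\in P,\ 0\le\alpha\le\sigma_0,\ |x-x^*(p)|\le\alpha,\ |\hat\theta-\theta^*(p)|\le\alpha\}.
$$

Let $S$ be the resulting dither. Consider a cycle with $\alpha>0$ whose true initial data belong to $\mathcal K$. The fitted data belong to $\mathcal K$ by (13).

First, we bound the error within the cycle. The dither inputs are within $(1+\max_s|S(s)|)\alpha$ of both $\theta^*(p)$ and $\theta^*(\hat p)$. Since $f$ is Lipschitz on compact sets, the predicted state at time $L$ is within a constant times $\alpha$ of $x^*(\hat p)$. By (b), the steering inputs are within a constant times $\alpha$ of $\theta^*(\hat p)$. Also, $|\theta^*(\hat p)-\theta^*(p)|\le2\alpha$. Hence, if $|w|\le\alpha$, then

$$
e\le K_1\alpha\quad\text{throughout the cycle},\tag{23}
$$

where $K_1$ is uniform over $\mathcal K$.

Next, suppose that $w=0$ and $v=0$. The true model has zero misfit, and hence so does the fitted one. The two models therefore match under $S$ and under every continuation of it. Since $\alpha>0$, these continuations include all plant inputs. Lemma 3, applied to the states at time $L$, shows that the cycle ends with

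$$
x=x^*(p),\qquad\hat\theta=\theta^*(p).\tag{24}
$$

Now fix $\bar\alpha>0$. We claim that there is $\delta(\bar\alpha)\in(0,\bar\alpha]$ such that every such cycle with $\alpha\in[\bar\alpha,\sigma_0]$ and $|w|,|v|\le\delta(\bar\alpha)$ ends with

$$
|x-x^*(p)|\le\bar\alpha,\qquad|\hat\theta-\theta^*(p)|\le\bar\alpha.\tag{25}
$$

Otherwise, take a sequence of cycles violating (25) whose disturbances tend to zero. Pass to a subsequence with a fixed delay pattern on which the true data, the fitted data and the bounded steering inputs converge. In the limit, $\alpha\ge\bar\alpha>0$ and the fitted misfit is zero. By continuity of $f$ and $x^*$, the limiting input steers the limiting fitted model to its optimum. The limiting cycle therefore satisfies (24), which contradicts the violation of (25).

By (24) when $\bar\alpha=0$, and by (25) when $\bar\alpha>0$, the true data satisfy (13) at the start of the next cycle. They do so initially by hypothesis. Thus (23) holds in every cycle, and the theorem follows with $K=K_1\lambda^{-T}$. □
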